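# Robust Control Barrier Functions from Smooth Evading Maneuvers under Unmatched Disturbances and Multiple Maximizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs robust control barrier functions for input-constrained, control-affine systems from a given evading maneuver. The construction of Breeden and Panagou excludes unmatched disturbances and allows the predicted constraint at most one nonzero maximizer. We remove both restrictions. We assume disturbances in Euclidean balls, twice continuously differentiable data with regular constraint boundaries, an input reserve for the matched disturbance, and a forward complete maneuver whose safety is decided over a locally bounded horizon. An integral along Pontryagin extremals issuing from the current state then defines a continuously differentiable barrier. Its domain is the whole interior of the set from which the maneuver withstands every unmatched disturbance. One linear inequality on the input, which is always feasible, renders this open set forward invariant under both kinds of disturbance. This holds for any relative degree and any finite number of constraints, and no tube or Lipschitz constant enters the formula. In general, continuous feedback cannot also protect the boundary. The integral is one-dimensional when unmatched disturbances are absent or meet a smallness condition, and otherwise has the dimension of the state.

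## 1 Introduction

This paper extends the construction of Robust Control Barrier Functions (RCBFs) from evading maneuvers to systems with unmatched disturbances, and to predictions that approach the constraint many times. Both situations arise for spacecraft. Navigation updates act on the position rather than through the thrusters, and a coasting satellite returns to its closest approach once per orbit.

Under input constraints, a common way to obtain a barrier function is to propagate a known control law $u^*$ and record the largest constraint value along the prediction [2,3]. Breeden and Panagou [1, Sec. 3.3] made this method robust. They observed that if $u^*$ keeps enough input in reserve, a matched disturbance can be counteracted online and omitted from the prediction. Their theorem requires that the unmatched disturbance vanish and that the predicted constraint have at most one nonzero maximizer. They leave the unmatched case open and identify verification of the maximizer condition as a main limitation. We therefore ask 1) whether both restrictions can be removed, and 2) whether this can be done without giving up any interior state from which the maneuver is safe.

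Several later papers admit unmatched disturbances. The work in [4] surrounds the nominal prediction with a tube. This certifies a subset of the states from which the maneuver is robustly safe, and the resulting program may be infeasible [4, Rem. 2]. The work in [5] obtains feasibility for a state augmented with a reference, using Lyapunov or contraction bounds around equilibria. The worst-case value of a policy is proposed as a barrier in [6]. This value is generally nonsmooth, and [6] approximates it by sampling, without a guarantee for unsampled disturbances. Hamilton–Jacobi methods [7] reach the maximal safe set, but solve an equation over the state space. Converse theorems such as [8] establish the existence of smooth barriers for robustly safe systems. By contrast, the barrier below is a formula in trajectories that start at the current state.

Multiple maximizers have been treated by soft minima over sampled times [9], by proving feasibility of such inner approximations under strict safety conditions [10], and by keeping a continuum of constraints [11]. Keeping the constraints separate conflicts with online cancellation, since different maximizers may call for opposite corrections. Replacing them by an inner approximation gives up states. We instead merge them into one function whose smoothing error vanishes at the boundary.

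Our construction borrows three ideas. The cancellation of matched disturbances comes from [1]. The parametrization of worst-case trajectories by a costate on the sphere is classical, and Lew, Bonalli and Pavone [12] use it to describe convex hulls of reachable sets. The implicit equation that merges the constraints resembles a shortfall risk measure [13]. The main new step is to penalize each extremal by its squared transversality error. This makes every extremal, optimal or not, satisfy a differential inequality that survives integration over the sphere.

Under Assumptions 1–2 below, the contributions are:

1. an explicit barrier and one always feasible linear inequality that render invariant the whole interior of the set from which the maneuver is safe (Theorem 10, Section 3);
2. versions for switched enforcement, inexact evaluation and small unmatched disturbances (Section 4); and
3. an example showing that the interior cannot be replaced by the closed set under continuous feedback (Section 5).

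## 2 Preliminaries

### 2.1 Notation

Let $\mathcal X=[t_0,\infty)\times\mathbb R^n$. Interiors are relative to $\mathcal X$, and derivatives at endpoints are one-sided. The symbol $\nabla$ denotes the derivative in the state, so gradients are rows. Let $\|\cdot\|$ be the 2-norm, $\mathbb S$ the unit sphere of $\mathbb R^n$, and $s_+=\max\{s,0\}$. Class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$. The constant $C$ may change from line to line.

### 2.2 Model and Problem

We study the model of [1],
$$\dot x=f(t,x)+g(t,x)(u+w_u)+w_x. \tag{1}$$
Here $f,g$ are continuous and $u$ lies in a compact set $\mathcal U\subset\mathbb R^m$. The disturbances are arbitrary measurable signals with $\|w_u\|\le\bar w_u$ and $\|w_x\|\le\bar w_x$. Solutions are absolutely continuous and need not be unique.

Let $h_1,\dots,h_N$ be constraint functions with start times $a_j\ge0$, where $a_1=0$. The safe set is
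$$\mathcal S(t)=\{x\mid h_j(t,x)\le0\text{ whenever }a_j=0\}.$$
A constraint with $a_j>0$ describes an optional terminal set. The setting of [1] is $N=1$.

An *evading maneuver* is a continuous law $u^*(t,x)$ with values in
$$\mathcal U_w=\{u\mid u+w\in\mathcal U\text{ for all }\|w\|\le\bar w_u\}. \tag{2}$$
Let $Y=f+gu^*$. For measurable $w$, let $\chi(\beta,t,x,w)$ be the solution $y(\beta)$ of
$$y'=Y(t+\beta,y)+w(\beta),\qquad y(0)=x,\qquad \|w(\beta)\|\le\bar w_x. \tag{3}$$
The matched disturbance does not appear in this prediction.

**Assumption 1.** The functions $Y,h_j$ are $\mathcal C^\ell$, where $\ell=1$ if $\bar w_x=0$ and $\ell=2$ otherwise. Moreover, $\nabla h_j\neq0$ wherever $h_j=0$. Solutions of (3) exist for all $\beta\ge0$ and are bounded, uniformly in $w$, for $(\beta,t,x)$ in compact sets.

Define the worst predicted value and, for $\tau\in[\max_ja_j,\infty]$, the margin:
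$$V_j(\beta,t,x)=\sup_w h_j\big(t+\beta,\chi(\beta,t,x,w)\big),\qquad M_\tau(t,x)=\inf_{j,\ a_j\le\beta\le\tau}\big(-V_j(\beta,t,x)\big).$$
By Grönwall's inequality, $V_j$ is locally Lipschitz, and so is $M_\tau$ for finite $\tau$. Let
$$\mathcal T^*=\{(t,x)\mid V_j\le0\ \ \forall j,\ \forall\beta\ge a_j\},\qquad \Omega=\{(t,x)\mid V_j<0\ \ \forall j,\ \forall \beta\ge a_j\}.$$
Thus $\mathcal T^*$ is exactly the set from which the maneuver meets the constraints against every unmatched disturbance. Our goal is to render $\Omega$ forward invariant for (1).

**Assumption 2.** One of the following holds.

- (a) For each compact $K\subset\mathcal X$ there is a finite $\tau$ such that $M_\infty=M_\tau$ on $K\cap\{M_\tau>0\}$.
- (b) There is a finite $\tau$ such that $M_\infty\ge0$ wherever $M_\tau>0$.

In case (a), set $T=\infty$ and $\omega(\beta)=\exp(-\beta)$. In case (b), set $T=\tau+1$ and $\omega(\beta)=1-\beta/T$.

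Case (a) holds if the first global maximizer of the prediction exists and is locally bounded, however many others follow. It therefore covers predictions with a common period, and predictions with $V_j\to-\infty$ locally uniformly. Case (b) holds in the setting of [4], where $N=2$ and $\{h_2\le0\}\subseteq\mathcal S$ is invariant for (3). There one takes $\tau=a_2$, and $\mathcal T^*$ is the set that [4] approximates from inside.

### 2.3 Mathematical Background

We first recall the theorem of [1, Sec. 3.3], for comparison only. It takes $N=1$, $\bar w_x=0$, relative degree at least two, and a $\mathcal C^1$ flow. At each safe state, $V_1(\cdot,t,x)$ must have a maximizer, and at most one nonzero maximizer $\beta^*$. Wherever $\beta^*$ exists, the input is required to satisfy
$$q\,(u-u^*)\le\alpha(M_\infty)-\bar w_u\|q\|,\qquad q=\nabla V_1(\beta^*,t,x)\,g(t,x), \tag{4}$$
with $\alpha\in\mathcal K$. The conclusion is that (4) is feasible and that locally Lipschitz laws satisfying it keep $\mathcal T^*$ invariant.

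**Remark 3.** Two of our hypotheses make explicit what the proof in [1] uses. First, [1] defines the input reserve radially, but its proof subtracts from $u^*$ a disturbance of arbitrary direction. This is what (2) permits.

Second, that proof takes the maximizers to be locally bounded, which gives Assumption 2(a). The statement fails without such a bound. Take $\ddot r=u\in[-1,1]$, $u^*=0$, no disturbances, $t_0=0$, and $h_1=1+\exp(-t)-r^2$. If $r\dot r\ge0$, the only maximizer is $0$. If $r\dot r<0$, the state is outside $\mathcal T^*$ and a maximizer exists. Two nonzero maximizers would give three zeros of the strictly concave function $\partial_\beta V_1$, so the stated hypotheses hold. Then (4) restricts no input on $\mathcal T^*$, yet $u\equiv1$ drives $(r,\dot r)=(-2,0)$ into the obstacle.

We will use the following special case of Filippov's existence theorem and Pontryagin's principle.

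**Lemma 4** ([14]). *Under Assumption 1, the supremum defining $V_j(\beta,t,x)$ is attained. Let $w$ attain it, with trajectory $y$, and let $p$ solve*
$$p'(s)=-\nabla Y(t+s,y(s))^\top p(s) \tag{5}$$
*with $p(\beta)=\nabla h_j(t+\beta,y(\beta))^\top$. If $p(\beta)\ne0$, then $w=\bar w_xp/\|p\|$ almost everywhere on $[0,\beta]$.*

## 3 Control Barrier Functions from Evading Maneuvers

Assumptions 1–2 are in force throughout this section. We first show how to merge a family of smooth margins into one barrier. We then supply such a family for matched disturbances, and finally for the general case.

### 3.1 Merging a Continuum of Constraints

In the estimates below, the compact set $K$ may meet the boundary of $\Omega$. This uniformity is what will give invariance.

**Lemma 5.** *The set $\Omega$ is the interior of $\mathcal T^*$. For each compact $K\subset\mathcal X$ there are $\tau<T$ and $c>0$ such that $K\cap\Omega=K\cap\{M_\tau>0\}$ and*
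$$-V_j(\beta,t,x)\ge cM_\tau(t,x)\qquad\text{for }(t,x)\in K\cap\Omega,\ \ a_j\le\beta<T. \tag{6}$$

**Proof.** For fixed $j,\beta,t,w$, let $G(x)=h_j(t+\beta,\chi(\beta,t,x,w))$. By the variational equation, $\nabla\chi$ has a locally bounded inverse, uniformly in $w$. Hence, for $(\beta,t,x)$ in a compact set, Assumption 1 gives $\delta>0$, independent of $j$ and $w$, such that
$$|G(x)|\le\delta\ \Longrightarrow\ \|\nabla G(x)\|\ge\delta. \tag{7}$$
In particular, $G$ has no local maximum at level zero. Since $V_j$ is attained, $\operatorname{int}\mathcal T^*\subseteq\Omega$. Also, $\Omega\subseteq\{M_\tau>0\}$ for every finite $\tau$.

Let $K'$ be the closed unit neighborhood of $K$, and take $\tau$ from Assumption 2 for $K'$. Then $K'\cap\{M_\tau>0\}\subseteq\mathcal T^*$, so $K\cap\{M_\tau>0\}\subseteq\operatorname{int}\mathcal T^*$ by continuity. This proves both set identities. In case (a), (6) holds with $c=1$.

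In case (b), let $L>0$ bound both $M_\tau$ and its Lipschitz constant on $K'$, and take $\delta$ in (7) for $[0,T]\times K'$. Fix $(t,x)\in K\cap\Omega$ and $a_j\le\beta<T$, and put $\varrho=M_\tau(t,x)/L\le1$. Since $M_\tau(t,\cdot)>0$ on the open ball of radius $\varrho$ about $x$, we have $G\le0$ on the closed ball.

Suppose $G(x)>-\delta\varrho/2$. Then $G(\cdot)-\frac\delta2\|\cdot-x\|$ attains its maximum over that ball at an interior point $\tilde x$. There, $\|\nabla G(\tilde x)\|\le\delta/2$ and $0\ge G(\tilde x)\ge G(x)>-\delta$, contradicting (7). Thus (6) holds with $c=\delta/(2L)$. ∎

Next, let $\mathcal P$ be either a single point or $\mathbb S$. Denote its dimension by $\nu$ and its uniform probability measure by $\sigma$. Let $b(t,x,\theta)$ be a $\mathcal C^1$ vector field on $\mathcal X\times\mathcal P$ tangent to $\mathcal P$, with $b=0$ for a point.

**Definition 6.** Functions $z_j(\beta,\theta,t,x)$ of class $\mathcal C^1$ on $[a_j,T)\times\mathcal P\times\Omega$ form a *margin family* if $z_j\ge-V_j$ and the following holds. For each compact $K\subset\mathcal X$ and each $\tau<T$, there are $C,\delta>0$ such that, for $(t,x)\in K\cap\Omega$ and $a_j\le\beta\le\tau$:

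- (F1) $\min_\theta z_j=-V_j$ whenever $-V_j\le\delta$;
- (F2) $z_j$ is $C$-Lipschitz in $(\beta,\theta)$;
- (F3) for every $\theta$ and every vector $w$ with $\|w\|\le\bar w_x$,
$$\partial_tz_j+\nabla z_j\,(Y(t,x)+w)\ge\partial_\beta z_j-\partial_\theta z_j\,b-Cz_j.$$

Given a margin family, put $k=\nu+3$ and consider the scalar equation
$$\sum_{j=1}^N\int_{a_j}^T\!\int_{\mathcal P}\left(\frac{\omega(\beta)}{z_j(\beta,\theta,t,x)}-B\right)_+^{k}\mathrm d\sigma(\theta)\,\mathrm d\beta=B. \tag{8}$$

**Lemma 7.** *For each $(t,x)\in\Omega$, equation (8) has a unique positive root $B(t,x)$, and $H=-1/B$ is $\mathcal C^1$ on $\Omega$. For each compact $K\subset\mathcal X$, with $\tau$ as in Lemma 5, there is $C$ such that on $K\cap\Omega$,*
$$M_\tau/C\le-H\le CM_\tau, \tag{9}$$
$$\partial_tH+\nabla H\,Y+\bar w_x\|\nabla H\|\le C(-H). \tag{10}$$

**Proof.** Write $\zeta=\omega/z_j$ and $P=(\zeta-B)_+$. Let $\langle\cdot\rangle$ denote the sum of integrals in (8), which then reads $\langle P^k\rangle=B$.

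*Existence.* By (6), $\zeta$ is bounded and tends to zero as $\beta\to T$, uniformly on compact subsets of $\Omega$. For $B>0$, the integrand therefore has compact support in $\beta$, locally uniformly in $(t,x,B)$. Hence $\langle P^k\rangle-B$ is $\mathcal C^1$. It is positive for small $B$ and negative for large $B$, and its derivative in $B$ is at most $-1$. The root is thus unique, and it is $\mathcal C^1$ by the implicit function theorem. For any directional derivative $D$ in $(t,x)$,
$$\big(1+k\langle P^{k-1}\rangle\big)\,DB=k\langle P^{k-1}D\zeta\rangle. \tag{11}$$

*Proof of (9).* Fix $(t,x)\in K\cap\Omega$ and write $M=M_\tau(t,x)$. By (6), $B<\sup\zeta\le1/(cM)$.

For the reverse bound, fix $\tau'\in(\tau,T)$. If $M$ is small, (F1) gives an index $j$ and a pair $(\beta,\theta)$ with $\beta\le\tau$ and $z_j=M$. By (F2), $z_j\le2M$ on a subset of $[a_j,\tau']\times\mathcal P$ of measure at least $c_1M^{\nu+1}$, where $c_1>0$ is uniform on $K\cap\Omega$. On this subset, $\zeta\ge2c_2/M$ with $c_2=\omega(\tau')/4$. If $B\le c_2/M$, then (8) gives
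$$\frac{c_2}{M}\ge B\ge c_1M^{\nu+1}\Big(\frac{c_2}{M}\Big)^{\nu+3}=\frac{c_1c_2^k}{M^2},$$
which is false for small $M$. So $BM>c_2$ whenever $M$ is below some $M_0>0$. On the compact set $K\cap\{M_\tau\ge M_0\}\subset\Omega$, the product $BM$ is continuous and positive. This proves (9).

*Proof of (10).* Wherever $P>0$, we have $\omega(\beta)>Bz_j\ge cBM$, and (9) bounds the right side away from zero. Thus only values $\beta\le\tau''$ contribute, for some $\tau''<T$ that is uniform on $K\cap\Omega$.

Fix $\|w\|\le\bar w_x$ and let $D$ be the derivative in the direction $(1,Y(t,x)+w)$. Since $\omega'/\omega$ is bounded on $[0,\tau'']$, (F3) gives there
$$D\zeta=-\frac{\omega}{z_j^2}Dz_j\le\partial_\beta\zeta-\partial_\theta\zeta\,b+C\zeta.$$
Multiply by $kP^{k-1}$ and integrate. The three resulting terms satisfy
$$\langle\partial_\beta P^k\rangle=-\sum_j\int_{\mathcal P}P^k\big|_{\beta=a_j}\,\mathrm d\sigma\le0,$$
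$$-\langle\partial_\theta P^k\,b\rangle=\langle P^k\operatorname{div}_\theta b\rangle\le CB,$$
$$\langle P^{k-1}\zeta\rangle=\langle P^k\rangle+B\langle P^{k-1}\rangle=B\big(1+\langle P^{k-1}\rangle\big),$$
where the second line is the divergence theorem on $\mathcal P$. Inserting these in (11) gives $DB\le CB$, so $DH=DB/B^2\le C(-H)$. Maximizing over $w$ proves (10). ∎

### 3.2 Matched Disturbances

Without unmatched disturbances, one predicted trajectory supplies the margins.

**Lemma 8.** *If $\bar w_x=0$, then $z_j=-V_j$ is a margin family with $\mathcal P$ a point.*

**Proof.** Here $V_j=h_j(t+\beta,\chi(\beta,t,x,0))$ is $\mathcal C^1$ on $[0,\infty)\times\mathcal X$, so only (F3) needs proof. The value $z_j(\beta-s,t+s,\chi(s,t,x,0))$ does not depend on $s\in[0,\beta]$. Differentiating at $s=0$ gives $\partial_tz_j+\nabla z_jY=\partial_\beta z_j$, which extends to $\beta=0$ by continuity. ∎

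For this family, (8) becomes
$$\sum_j\int_{a_j}^T\left(\frac{\omega(\beta)}{-V_j(\beta,t,x)}-B\right)_+^3\mathrm d\beta=B. \tag{12}$$
No maximizer has to be located or counted.

### 3.3 General Case Disturbances

When $\bar w_x>0$, several disturbances may be equally harmful, and $V_j$ need not be differentiable. We therefore keep all the candidates permitted by Lemma 4. For $\theta\in\mathbb S$, define
$$b(t,x,\theta)=-(I-\theta\theta^\top)\nabla Y(t,x)^\top\theta,$$
and solve the initial value problem
$$y'=Y(t+\beta,y)+\bar w_xe,\qquad e'=b(t+\beta,y,e),\qquad y(0)=x,\quad e(0)=\theta. \tag{13}$$
Equivalently, $e=p/\|p\|$, where $p$ solves (5) with $p(0)=\theta$. Since $y$ solves (3), the solution exists for all $\beta\ge0$. It is $\mathcal C^1$ in $(\beta,\theta,t,x)$.

Evaluating $h_j$ and $\nabla h_j$ at $(t+\beta,y(\beta))$, and $e$ at $\beta$, define
$$\psi_j=\nabla h_j-(\nabla h_j\,e)_+\,e^\top,\qquad z_j=-h_j+\|\psi_j\|^2. \tag{14}$$
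The residual $\psi_j$ vanishes exactly when $\nabla h_j$ is a nonnegative multiple of $e^\top$, as it is for a worst-case disturbance.

**Lemma 9.** *If $\bar w_x>0$, then (14) is a margin family with $\mathcal P=\mathbb S$.*

**Proof.** We drop the index $j$. Since $\|\psi\|^2=\|\nabla h\|^2-(\nabla h\,e)_+^2$, the function $z$ is $\mathcal C^1$ on $[0,\infty)\times\mathbb S\times\mathcal X$. This gives (F2). Also, $z\ge-h\ge-V$.

Fix $K$ and $\tau$. All relevant trajectories lie in one compact set. Hence there is $\delta\in(0,1)$ such that $\|\nabla h\|\ge\delta$ at every endpoint where $|h|\le\delta$. If $0<-V\le\delta$, Lemma 4 shows that a worst-case trajectory solves (13) with $\theta=p(0)/\|p(0)\|$ and has $\psi=0$. This proves (F1).

For (F3), note that $z(\beta-s,e(s),t+s,y(s))$ does not depend on $s\in[0,\beta]$. Therefore
$$\partial_tz+\nabla z\,(Y+\bar w_x\theta)=\partial_\beta z-\partial_\theta z\,b.$$
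With $\xi=-\nabla z$, we have $\nabla z\,(w-\bar w_x\theta)\ge-\bar w_x(\|\xi\|-\xi\theta)$. It thus suffices to prove
$$\|\xi\|-\xi\theta\le Cz \tag{15}$$
for $(t,x)\in K\cap\Omega$ and $a_j\le\beta\le\tau$. In this range $h<0$, so $z=|h|+\|\psi\|^2$.

Let $J=\partial y/\partial x$, with $\theta$ held fixed. Then $J'=\nabla Y\,J+\bar w_x\,\partial e/\partial x$. Since $\|e\|=1$, we have $p^\top\partial e/\partial x=0$. Together with (5), this gives $(p^\top J)'=0$. Taking $p(0)=\theta$, we obtain
$$e(\beta)^\top J(\beta)=\theta^\top/\|p(\beta)\|.$$
Substituting $\nabla h=(\nabla h\,e)_+e^\top+\psi$ into $\xi=\nabla h\,J-\nabla(\|\psi\|^2)$ yields
$$\xi=\rho\,\theta^\top+\tilde\xi,\qquad \rho=\frac{(\nabla h\,e)_+}{\|p(\beta)\|},\qquad \tilde\xi=\psi J-\nabla(\|\psi\|^2). \tag{16}$$
Here $J$ and $p$ are bounded, and $\psi$ is locally Lipschitz in $x$ with a uniform constant. Hence $\|\tilde\xi\|\le C\|\psi\|\le C\sqrt z$.

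If $z>\delta^2/2$, then (15) holds because $\xi$ is bounded. If $z\le\delta^2/2$, then $|h|\le\delta$, so
$$(\nabla h\,e)_+^2=\|\nabla h\|^2-\|\psi\|^2\ge\delta^2/2.$$
Thus $\rho$ is bounded away from zero, and
$$\|\xi\|\le\frac{\|\xi\|^2+\rho^2}{2\rho}=\rho+\tilde\xi\theta+\frac{\|\tilde\xi\|^2}{2\rho}=\xi\theta+\frac{\|\tilde\xi\|^2}{2\rho}\le\xi\theta+Cz.$$
This proves (15). ∎

Intuitively, an extremal whose terminal direction is wrong by $\|\psi\|$ violates the robust barrier inequality only by $O(\|\psi\|^2)$. The penalty in (14) absorbs this error and leaves the worst-case extremals unchanged. For this family, (8) becomes
$$\sum_j\int_{a_j}^T\!\int_{\mathbb S}\left(\frac{\omega(\beta)}{-h_j+\|\psi_j\|^2}-B\right)_+^{n+2}\mathrm d\sigma(\theta)\,\mathrm d\beta=B. \tag{17}$$
We can now state the main result.

**Theorem 10.** *Let $u^*$ be an evading maneuver satisfying Assumptions 1–2. On $\Omega=\operatorname{int}\mathcal T^*$, let $H=-1/B$, where $B$ is the positive root of (12) if $\bar w_x=0$ and of (17) otherwise. Let $\alpha\in\mathcal K$ be locally Lipschitz, and define*
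$$q=\nabla H\,g,\qquad W=\bar w_u\|q\|,$$
$$\boldsymbol\mu(t,x)=\{u\in\mathcal U\mid q\,(u-u^*)\le\alpha(-H)-W\}. \tag{18}$$
*Then the following hold.*

1. *$H$ is $\mathcal C^1$ and satisfies (9)–(10).*
2. *At every point of $\Omega$, the set $\boldsymbol\mu$ contains the value of the continuous law*
$$u_s=u^*-\frac{\bar w_u^2\,q^\top}{W+\alpha(-H)}. \tag{19}$$
*This law is locally Lipschitz in $x$ if $g,u^*$ are and $Y,h_j\in\mathcal C^{\ell+1}$.*
3. *Consider any solution of (1), under any allowable disturbances, that starts in $\Omega$. Suppose $u(t)\in\boldsymbol\mu(t,x(t))$ at almost every time at which it is in $\Omega$. Then it remains in $\Omega$, and hence is safe, for as long as it exists.*

**Proof.** Part 1 follows from Lemmas 7–9.

For part 2, $\|u_s-u^*\|\le\bar w_u$, so $u_s\in\mathcal U$ by (2). Moreover,
$$q\,(u_s-u^*)+W=\frac{W\alpha(-H)}{W+\alpha(-H)}<\alpha(-H).$$
The denominator in (19) is positive on $\Omega$, so $u_s$ is continuous. Under the additional smoothness, $\nabla z_j$ is locally Lipschitz. By (11), so is $\nabla H$, and hence $u_s$ is locally Lipschitz in $x$.

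For part 3, suppose a solution starts at $t_1$ and first leaves the open set $\Omega$ at $t_2$. Let $K$ be its graph over $[t_1,t_2]$. By Lemma 5 and (9), $H(t,x(t))\to0$ as $t\uparrow t_2$. On the other hand, almost everywhere on $[t_1,t_2)$,
$$\dot H=\partial_tH+\nabla H\,(Y+w_x)+q\,(u+w_u-u^*)\le C(-H)+\alpha(-H)\le C'(-H).$$
The first inequality uses (10) and (18). The second holds because $H$ is bounded on $K\cap\Omega$ and $\alpha$ is locally Lipschitz. Grönwall's inequality now gives
$$-H(t,x(t))\ge-H(t_1,x(t_1))\exp\big(-C'(t_2-t_1)\big)>0$$
on $[t_1,t_2)$, a contradiction. ∎

Condition (18) has the same form as (4), and $\alpha$ is still a free parameter. The constants of the proof are never needed by the controller. The unmatched disturbance enters only through $H$, while the matched disturbance costs only the input reserve (2). The law (19) is a continuous cancellation of the type introduced in [15].

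**Remark 11.** The conclusion concerns the open set $\Omega$, whereas that of [1] concerns $\mathcal T^*$. A law that satisfies (18) and is locally Lipschitz on all of $\mathcal X$ also keeps the closure of $\Omega$ invariant, by continuous dependence. Proposition 15 shows that, once several maximizers are allowed, the closed set may admit no continuous invariant feedback at all.

## 4 Switching and Evaluation of the Barrier

The proof of invariance uses (18) only near the boundary, and it tolerates errors proportional to $-H$. The next corollary therefore covers the hysteresis switching of [1, Sec. 4] with a positive activation threshold, as well as sufficiently accurate quadrature.

**Corollary 12.** *In the setting of Theorem 10, let $\hat q,\hat H$ be approximations of $q,H$. Suppose that for each compact $K\subset\mathcal X$ there is $C$ with*
$$\|\hat q-q\|\le C(-H),\qquad 0<-\hat H\le C(-H)\qquad\text{on }K\cap\Omega.$$
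*Then the set (18) formed with $\hat q,\hat H$ is nonempty. For any $\epsilon>0$, part 3 remains true if the input is required to lie in this set only when $\hat H>-\epsilon$.*

**Proof.** Formula (19) with $\hat q,\hat H$ gives an element of the set. Near a first exit time, $H\to0$, so $\hat H>-\epsilon$ and the condition is enforced. Since $\mathcal U$ is bounded,
$$q\,(u+w_u-u^*)\le\alpha(-\hat H)+C(-H)\le C'(-H),$$
and the same contradiction follows. ∎

For small unmatched disturbances, the integral over the sphere can be dropped. We use the classical forward–backward iteration of [16].

**Corollary 13.** *Let Assumptions 1 and 2(b) hold with $\bar w_x>0$. For every $t$, suppose that $Y(t,\cdot)$ and $\nabla Y(t,\cdot)$ are $L_1$- and $L_2$-Lipschitz on $\mathcal S(t)$. Suppose also that each $\nabla h_j/\|\nabla h_j\|$ is defined and $\kappa$-Lipschitz on $\{h_j(t,\cdot)\le0\}$. If*
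$$\gamma=\bar w_xT\exp(3L_1T)(\kappa+L_2T)<1,$$
*then Theorem 10, apart from its Lipschitz claim, holds with $B$ defined by (12). On $\Omega$, for $a_j\le\beta<T$, the values $V_j$ and $\nabla V_j$ are obtained with error $O(\gamma^i)$ from $i$ forward–backward integrations.*

**Proof.** Fix $(t,x)\in\Omega$, $j$ and $\beta\in[a_j,T)$. Given a continuous $e:[0,\beta]\to\mathbb R^n$ with $\|e\|\le1$, solve (3) with $w=\bar w_xe$. Then solve (5) backward from $\nabla h_j^\top$, and set $\mathcal F(e)=p/\|p\|$. All these trajectories are strictly safe and end in $\{h_j<0\}$, so the Lipschitz bounds apply.

For two inputs $e_1,e_2$, the states differ by at most
$$\Delta=\bar w_xT\exp(L_1T)\sup\|e_1-e_2\|.$$
In reversed time, $v_i=\mathcal F(e_i)$ solves $v_i'=(I-v_iv_i^\top)A_i^\top v_i$, where $A_i$ is $\nabla Y$ along the $i$th trajectory. Here $\|A_i\|\le L_1$ and $\|A_1-A_2\|\le L_2\Delta$. With $d=v_1-v_2$, we have $d^\top v_1=-d^\top v_2=\|d\|^2/2$, so
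$$\tfrac12(\|d\|^2)'\le d^\top A_1d-\tfrac12\|d\|^2\big(v_1^\top A_1v_1+v_2^\top A_1v_2\big)+L_2\Delta\|d\|\le2L_1\|d\|^2+L_2\Delta\|d\|.$$
Initially $\|d\|\le\kappa\Delta$. Thus $\|d\|\le\exp(2L_1T)(\kappa+L_2T)\Delta$, and $\mathcal F$ is a $\gamma$-contraction.

Since $\nabla h_j\neq0$, Lemma 4 gives $\min_\theta z_j=-V_j$ for the functions (14). Every minimizer has $\psi_j=0$ and so yields a fixed point of $\mathcal F$. The minimizer is therefore unique. By Danskin's theorem [17], the minimum of a $\mathcal C^1$ function over a compact set is $\mathcal C^1$ in the parameters when the minimizer is unique, with derivatives evaluated at that minimizer. There $\partial_\theta z_j=0$, so (F3) passes from $z_j$ to $-V_j$ with $b=0$. Conditions (F1)–(F2) are immediate. Hence $-V_j$ is a margin family, and the proof of Theorem 10 applies.

Finally, (16) shows that $\nabla V_j=p(0)^\top$ for the backward solution at the fixed point. Both $p(0)$ and the terminal value of $h_j$ are Lipschitz functions of $e$, which gives the rate. ∎

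In general, direct quadrature of (17) has a cost exponential in $n$. The standard hidden-bump argument [18] shows that any general method based on pointwise evaluations faces such a cost.

**Proposition 14.** *There is $\eta>0$ with the following property for every $n\ge2$. There are smooth problems satisfying Assumptions 1–2 that differ only in $h_1$, with second derivatives bounded independently of $n$. In one of them, $M_\infty(0,0)\ge\eta$. In all the others, no controller keeps $(0,0)$ robustly safe. A deterministic algorithm that distinguishes the first from all the others must evaluate $h_1$ or its derivatives at $2^{n-1}$ points or more.*

**Proof.** Take $t_0=0$, $f=g=0$, $\bar w_x=1$, and
$$h^0(t,x)=\|x\|^2-t^2-(t-1)^2-\eta.$$
Then $M_\infty(0,0)=\eta$. By volume comparison, a maximal $\frac12$-separated subset of the unit ball of $\mathbb R^{n-1}$ has at least $2^{n-1}$ points. Lift these to points $c_i\in\mathbb S$, which remain $\frac12$-separated.

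Let $\varphi$ be a smooth radial bump of fixed profile, supported in the ball of radius $\frac15$, with $\varphi(0)=1$. Put $h^i=h^0+2\eta\varphi(x-c_i)$. For small $\eta$, independent of $n$, the gradient of $h^i$ vanishes only at $x=0$, where $h^i<0$. In every problem $V_1\to-\infty$ locally uniformly, so Assumption 2(a) holds.

The disturbance $w_x\equiv c_i$ reaches $h^i(1,c_i)=\eta>0$ regardless of the control. The bumps have disjoint supports, so fewer than $2^{n-1}$ queries to $h^0$ miss at least one of them. ∎

## 5 Examples and Discussion

### 5.1 Periodic Orbits

Consider planar motion in a linear central field around a circular obstacle:
$$\dot r=v,\qquad\dot v=-r+u+w_u,\qquad h_1=1-\|r\|^2,\qquad r,v\in\mathbb R^2.$$
Let $\bar w_x=0<\bar w_u$, let $\mathcal U$ contain the ball of radius $\bar w_u$, and choose coasting, $u^*=0$. The prediction is $r\cos\beta+v\sin\beta$. Every state has infinitely many maximizers, so the theorem of [1] does not apply.

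Coasting alone is not robustly safe from any state, because a small damping disturbance drives $r$ to zero. Methods that require the maneuver itself to withstand all disturbances therefore certify no state with this maneuver.

Assumptions 1 and 2(a) hold with $\tau=2\pi$. Writing $\Gamma=[\,r\ v\,]^\top[\,r\ v\,]$, we have
$$\mathcal T^*=\{\Gamma\succeq I\},\qquad\Omega=\{\Gamma\succ I\}.$$
Theorem 10 keeps all of $\Omega$ invariant, using (12) and a locally Lipschitz law. If $\mathcal U$ equals the disturbance ball, then $w_u=-u$ can force coasting, so no state outside $\mathcal T^*$ can be protected. The same system shows that the interior is needed in Theorem 10.

**Proposition 15.** *In this example, let $x^\circ$ be the state $r=(1,0)$, $v=(0,1)$, which belongs to $\mathcal T^*$. Let $u(t,x)$ be any feedback that is continuous at $(t_1,x^\circ)$. However large $\mathcal U$ is, there is a constant allowable disturbance under which no solution from $(t_1,x^\circ)$ remains in $\mathcal T^*$.*

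**Proof.** Choose $w_u=(\pm\bar w_u,0)$ so that $(A_1,A_2)=u(t_1,x^\circ)+w_u$ has $A_1\ne0$. At $t_1$ we have $\Gamma=I$, and along any solution its right derivative is
$$\dot\Gamma=\begin{pmatrix}0&A_1\\A_1&2A_2\end{pmatrix}.$$
This matrix has negative determinant and hence a negative eigenvalue. So $\Gamma\succeq I$ fails immediately after $t_1$. ∎

### 5.2 Unmatched Disturbances at Arbitrary Relative Degree

Next, consider the chain
$$\dot x_i=x_{i+1}+w_{x,i}\quad(i<n),\qquad\dot x_n=u+w_u+w_{x,n},$$
with $|u|\le u_{\max}$ and $h_1=x_1$. Suppose $a=u_{\max}-\bar w_u>\bar w_x$, and take $u^*=-a$. Then
$$V_1=\sum_{i=0}^{n-1}\frac{x_{i+1}\beta^i}{i!}-\frac{a\beta^n}{n!}+\bar w_x\int_0^\beta\Big(\sum_{i=0}^{n-1}\frac{s^{2i}}{(i!)^2}\Big)^{1/2}\mathrm ds.$$
This tends to $-\infty$ locally uniformly, so Theorem 10 applies. If $V_1(\beta,t,x)>0$, then the maximizing $w_x$ together with $w_u\equiv\bar w_u$ violates the constraint under every control. Hence $\Omega$ is the interior of the largest set that any controller can protect.

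For $n\ge3$ and $\bar w_x>0$, none of the three constructions in [1] applies. For $n=2$, the closed-form set of [1, Sec. 3.1], with its best constant $a-\bar w_x$, is obtained by replacing the integrand $\sqrt{1+s^2}$ above with $1+s$. It therefore omits part of $\Omega$ whenever $\bar w_x>0$.

## 6 Conclusions

Under Assumptions 1–2, an evading maneuver with an input reserve yields an explicit $\mathcal C^1$ barrier on the whole interior of the set from which it withstands unmatched disturbances. One always feasible linear inequality keeps that interior invariant under matched and unmatched disturbances together, with no condition on the number of maximizers or on the relative degree.

The certified set still depends on the chosen maneuver, and we have not tested the formulas numerically. An unmatched disturbance confined to a subspace or a polytope is covered only by enclosing it in a ball. Recovering the whole safe set for such disturbances, or for nonsmooth maneuvers, is left open.
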